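\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Learning Analytic Functions by Bayesian ReLU Networks:\\ The Exact Price of Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation rates for ReLU networks improve with both the width $N$ and the depth $L$, whereas the regression bounds derived from them deteriorate like $N^2/n$, where $n$ is the sample size. For analytic targets, \cite{lsw} therefore obtains nearly parametric rates only at subpolynomial width. This paper determines what width actually costs for a Bayesian network with independent Student weights and a tempered Gaussian likelihood. With $N=n^\gamma$, slowly growing depth and the usual $N^{-1/2}$ scaling of the weights, the posterior risk on every analytic function of $d$ variables is $n^{-1+\psi(\gamma)+o(1)}$. For $d\ge2$, the exponent $\psi$ vanishes up to $\gamma=1/3$ and then rises linearly to the Gaussian process value $d/(d+3)$. For $d=1$, it jumps from $0$ to $1/4$ at $\gamma=1/4$. With unscaled weights, width is free up to order $n$, and learning fails for $\gamma>1$. The free range comes from an oracle inequality, valid for arbitrary bounded targets, in which the dense network competes with its sparse subnetworks. The main difficulty is that small neighborhoods of the target have prior mass exponentially small in $N$. We identify the exact exponential factor, $2^{-N}$, and show that it cancels from the posterior.
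\end{abstract}

\section{Introduction}

\subsection{Background}

A ReLU network $f_\theta:\R^d\to\R$ of width $N$ and depth $L$ is given by
\begin{align*}
g_0(x)&=x,\\
z_\ell(x)&=A_{\ell-1}g_{\ell-1}(x)+b_{\ell-1},\qquad g_\ell(x)=\sigma(z_\ell(x))\in\R^N,\qquad \ell=1,\dots,L,\\
f_\theta(x)&=A_Lg_L(x)+b_L.
\end{align*}
Here $\sigma(t)=\max\{t,0\}$, and $\theta$ collects all weights and biases. Following \cite{shen}, many approximation rates are now stated jointly in $N$ and $L$. For analytic functions, single-parameter bounds were proved in \cite{ewang,osz}. Lai, Sun and Wang \cite{lsw} gave the $(N,L)$ version and found that depth matters more than width.

In regression, width also has a cost. The risk bound for least squares in \cite{lsw} contains the term $N^2L^2/n$, and that paper closes by observing that its method cannot reach the minimax rate once the width is polynomial in $n$. This raises the question of how much of the cost is real. Answering it requires matching upper and lower bounds for a specific learning rule at all widths.

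\begin{table}[ht]
\centering\small
\caption{The cost of width in risk bounds, up to logarithms and factors depending on $L$.}
\label{tab}
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Reference}&\textbf{Estimator or prior}&\textbf{Cost of width}\\
\midrule
\cite{lsw}&least squares&upper bound $N^2/n$\\
\cite{kong}&fixed independent prior&width tuned to the smoothness\\
\cite{buzaglo}&random quantized interpolator&upper bound linear in $N/n$\\
\cite{nagayasu,wangyang}&fixed architecture, realizable target&absent from the leading term as $n\to\infty$\\
\cite{egels}&heavy tails with very small scale factors&removed by the scale factors\\
\addlinespace
\textbf{Ours}&Student prior, scale $\sqrt{2/N}$&exact order $n^{-1+\psi(\gamma)}$ at $N=n^\gamma$\\
\textbf{Ours}&Student prior, scale $1$&none for $N\le cn$\\
\bottomrule
\end{tabularx}
\end{table}

We study this question for Bayesian networks. Table \ref{tab} lists the closest results. Nonparametric guarantees have been obtained by tuning the width \cite{kong}, or by building a preference for small networks into the prior through sparsity \cite{polson}, a random width \cite{nwa} or very small scale factors \cite{egels}. These proofs bound from below the prior mass of a neighborhood of the target. For a plain prior on a wide network, this method leaves a term proportional to the width, as in \cite{buzaglo}.

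Singular learning theory suggests that redundant neurons may be harmless \cite{nagayasu,wangyang}, as redundant components can be in mixture models \cite{rousseau}, but it keeps the architecture fixed as $n\to\infty$. At the other extreme, infinitely wide networks are Gaussian processes \cite{neal}, which cannot fully exploit analyticity when the activation is ReLU. Abrupt transitions to feature learning have been predicted by methods of statistical physics in other models \cite{rubin}. The present paper computes the risk exponent across the whole range of polynomial widths.

\subsection{Main Results}

We observe $Y_i=f_0(X_i)+\xi_i$ for $i\in[n]$, where $|f_0|\le M$. The $X_i$ are independent with law $\mu$, whose density on $[-1,1]^d$ is bounded away from zero. The $\xi_i$ are independent $\mathcal N(0,\eta^2)$ variables, independent of the $X_i$. As in \cite{lsw}, $\mathcal A(\boldsymbol\rho,M)$ denotes the functions on $[-1,1]^d$ having a holomorphic extension, bounded by $M$, to the Bernstein polyellipse of parameter $\boldsymbol\rho\in(1,\infty)^d$.

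Fix $\nu>3$. Under the prior $\Pi$, the parameters are independent Student $t_\nu$ variables, multiplied by $\sqrt{2/d}$ in $A_0$, by $\lambda\in[N^{-1/2},1]$ in $A_1,\dots,A_L$, and by $1$ in the biases. The choice $\lambda=\sqrt{2/N}$ is the usual scaling of \cite{he}. The posterior is
\[
\Pi_n(d\theta)\propto\exp\Big(-\frac1{2\bar\eta^2}\sum_{i=1}^n(Y_i-f_\theta(X_i))^2\Big)\Pi(d\theta),
\]
where the working noise level $\bar\eta>\eta$ is fixed. Equivalently, the likelihood is raised to a fixed power below one, as in \cite{bpy,egels}. With $\mathcal T$ denoting truncation to $[-M-1,M+1]$, we study the risk of a posterior draw,
\[
\cR_n:=\E\int\|\mathcal T\circ f_\theta-f_0\|_{L^2(\mu)}^2\,\Pi_n(d\theta).
\]

\begin{theorem}\label{curve}
Let $f_0\in\mathcal A(\boldsymbol\rho,M)$. Suppose $N=n^{\gamma+o(1)}$ with $\gamma>0$, $L\to\infty$ and $L=o(\log n)$.
\begin{enumerate}[label=(\Roman*)]
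\item Let $\lambda=\sqrt{2/N}$ and $(d,\gamma)\ne(1,\frac14)$. Then $\cR_n=n^{-1+\psi(\gamma)+o(1)}$, where for $d\ge2$
\[
\psi(\gamma)=\begin{cases}
0,&\gamma\le\frac13;\\[2pt]
\frac{d(3\gamma-1)}{2d-3},&\frac13\le\gamma\le\frac d{d+3};\\[2pt]
\frac d{d+3},&\gamma\ge\frac d{d+3}.
\end{cases}
\]
For $d=1$, $\psi(\gamma)=0$ if $\gamma<\frac14$ and $\psi(\gamma)=\frac14$ if $\gamma>\frac14$.
\item Let $\lambda=1$. Then $\cR_n=n^{-1+o(1)}$ if $\gamma<1$, and $\cR_n\asymp1$ if $\gamma>1$.
\end{enumerate}
The same conclusions hold at a fixed depth $L\ge3$ if $f_0$ is a fixed ReLU network of depth $L$.
\end{theorem}

Polynomial width is thus compatible with a nearly parametric rate. Under the usual scaling, very wide networks lose the benefit of depth and learn at the rate $n^{-3/(d+3)}$ of a Gaussian process of smoothness $3/2$. For $d=1$ the loss is abrupt: changing the width by an arbitrarily small power of $n$ changes the risk by a factor $n^{1/4+o(1)}$.

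The free range does not depend on analyticity. Let $\cF(N,L,S,\Gamma)$ consist of the networks of depth $L$ and width at most $N$ that have at most $S$ nonzero parameters, all bounded by $\Gamma\ge1$. Put $\tau:=(\lambda\sqrt N/20)^L$ and
\[
N_*(m):=\min\big\{m,(m\tau^2)^{\frac d{d+3}}\big\},\qquad
J(m):=\begin{cases}0,&d=1;\\ \big(N^3/(m\tau^2)\big)^{\frac d{2d-3}},&d\ge2.\end{cases}
\]

\begin{theorem}\label{oracle}
Let $f_0$ be measurable with $|f_0|\le M$. If $L\ge2$ and $2\le N\le cN_*(n)$, then for all $S,\Gamma$ and every $g\in\cF(N/2,L,S,\Gamma)$,
\[
\cR_n\le C\Big(\|g-f_0\|_{L^2(\mu)}^2+\frac{(S+L)L^2\log(nL\Gamma)}n+\frac{J(n)}n\Big).
\]
In particular, if $\lambda=1$ and $L\ge3$, this holds without the last term whenever $400\le N\le cn$.
\end{theorem}

A dense network with of order $n^2$ parameters, whose prior has neither sparsity nor shrinkage, therefore competes with its sparse subnetworks. The usual prior mass method cannot show this. Its bound is $r^2-n^{-1}\log\Pi(\|f_\theta-f_0\|_{L^2(\mu)}\le r)$, which is at least $(cN-CL)/n$ for every $r$ in the setting of Theorem \ref{oracle}, by Proposition \ref{upper}(ii) and Lemma \ref{bayes}(b) below.

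The exponents have the following informal explanation. The cheapest way to suppress the randomness of a wide network is to switch off its last hidden layer, apart from a few useful neurons. This has probability about $2^{-N}$. Letting a fraction $\alpha$ of that layer stay active, with outgoing weights reduced by the factor $\alpha$, gains $cN\alpha$ in log-probability. Under the usual scaling it also lets through a rough function of variance $\alpha^3$, whose suppression costs about $(n\alpha^3)^{d/(d+3)}$. For $d\ge2$ this cost is convex in $\alpha$, and balancing it against the gain gives $J(n)$. For $d=1$ it is concave, which produces the jump.

Our contributions are as follows.
\begin{itemize}
\item We determine the risk exponent of a deep nonlinear Bayesian network as a function of its width (Theorem \ref{curve}).
\item We prove an oracle inequality without a width penalty (Theorem \ref{oracle}). It gives adaptive, nearly minimax rates on analytic and H\"older classes (Theorem \ref{adaptive}).
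\item We obtain two-sided small-ball estimates with the exact factor $2^{-N}$ (Propositions \ref{upper} and \ref{lower}).
\end{itemize}

\subsection{Notations}

\begin{itemize}
\item $[k]=\{1,\dots,k\}$, and $|\cdot|$ is the Euclidean norm. The $j$th entry of $g_\ell$ is $g_{\ell,j}$, and similarly for other vectors and matrices.
\item Positive constants $c,C$ may change between occurrences. They depend only on $d,\nu,\mu,M,\eta,\bar\eta$ and, in approximation statements, on the function class.
\item A $t_\nu$ variable is represented as $\sqrt V$ times an independent standard normal variable, where $\E V^{-1}=1$.
\end{itemize}

\subsection{Organization of This Paper}

Section \ref{proofs} proves Theorems \ref{curve} and \ref{oracle}. Section \ref{regression} derives adaptive rates. Section \ref{conclusions} discusses limitations and open problems.

\section{Proofs of Main Results}\label{proofs}

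A posterior probability is a ratio of two integrals against the prior. We estimate both of them beyond their common factor $2^{-N}$. Subsection \ref{main} states these estimates and deduces the theorems. Subsection \ref{basic} supplies three basic lemmas, and Subsection \ref{first} studies the first hidden layer. The two estimates are proved in Subsections \ref{proofupper} and \ref{prooflower}.

\subsection{Proofs of Theorems \ref{curve} and \ref{oracle}}\label{main}

Write $\Delta_\theta=f_\theta-f_0$ and $a=(\bar\eta^2-\eta^2)/(2\bar\eta^4)>0$. For integers $m\ge1$, define
\[
\Lambda(\theta):=-\log\int e^{-a\Delta_\theta^2}d\mu,\qquad \cZ(m):=\int e^{-m\Lambda(\theta)}\Pi(d\theta)\le1.
\]

\begin{proposition}\label{upper}
Let $L\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $N\le cN_*(m)$, then $\cZ(m)\le2^{-N}\exp(CL+CJ(m))$.
\item For all $N$ and $m$, $\cZ(m)\le\exp(CL-c\min\{N,N_*(m)\})$.
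\end{enumerate}
\end{proposition}

\begin{proposition}\label{lower}
Let $L,N\ge2$, $g\in\cF(N/2,L,S,\Gamma)$ and $\mathfrak l:=L^2\log(nNL\Gamma)$.
\begin{enumerate}[label=(\roman*)]
\item $\Pi(\|f_\theta-g\|_\infty\le1/n)\ge2^{-N}e^{-C(S+L)\mathfrak l}$.
\item Let $\lambda=\sqrt{2/N}$, $D\ge1$ and $\alpha\in(0,1]$. Put $p_1=1$, and $p_\alpha=2^{-N}e^{cN\alpha}$ for $\alpha<1$. Then
\[
\Pi\big(\|f_\theta-g\|_{L^2(\mu)}\le C^L\alpha^{3/2}D^{-\frac3{2d}}+1/n\big)\ge p_\alpha e^{-C(S+L+D)\mathfrak l}.
\]
\end{enumerate}
\end{proposition}

To pass to the posterior, let
\begin{gather*}
\cL(\theta):=\int\min\{\Delta_\theta^2,1\}\,d\mu,\qquad \cB(r):=\{\theta:\|\Delta_\theta\|_{L^2(\mu)}\le r\},\\
w_n(\theta):=\exp\sum_{i=1}^n\frac{2\xi_i\Delta_\theta(X_i)-\Delta_\theta(X_i)^2}{2\bar\eta^2},\qquad I_n:=\int w_n\,d\Pi,
\end{gather*}
so that $d\Pi_n=w_n\,d\Pi/I_n$. The next lemma uses standard arguments. Ratios of prior masses go back to \cite{ggv}, the use of tempering follows \cite{bpy}, and part (c) follows \cite{castillo}.

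\begin{lemma}\label{bayes}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every $r>0$, $\displaystyle\cR_n\le Cr^2+\frac Cn\log_+\frac{\cZ(\lfloor n/2\rfloor)}{\Pi(\cB(r))}$.
\item If $r\le c$, then $\Pi(\cL\le r^2)\le e^{Cmr^2}\cZ(m)$ for every $m$.
\item For any sequence $r_n$, $I_n\ge\Pi(\cB(r_n))e^{-(1+nr_n^2)\log n}$ with probability tending to one. If $\iota_n$ is deterministic, $\PP(I_n\ge\iota_n)\to1$ and $\Pi(\cL\le\bar r_n^2)=o(\iota_n)$, then $\cR_n\ge(1-o(1))\bar r_n^2$.
\item $\cR_n\ge c/n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{oracle}]
Apply Lemma \ref{bayes}(a) with $r=\|g-f_0\|_{L^2(\mu)}+1/n$. By Propositions \ref{upper}(i) and \ref{lower}(i), the factors $2^{-N}$ cancel, and the logarithm is at most $C(S+L)\mathfrak l+CJ(n)$. Since $N\le n$, this is the first claim.

If $\lambda=1$, $L\ge3$ and $N\ge400$, then $\tau^2\ge(N/400)^3$. Hence
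\begin{equation}\label{unscaled}
J(m)\le C,\qquad N_*(m)\ge\min\{m,c(mN^3)^{1/4}\}.
\end{equation}
The condition $N\le cN_*(n)$ therefore holds when $N/n$ is below a suitable constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}]
An analytic $f_0$ lies in every H\"older space $C^s$. Apply Lemma \ref{approx} below with $K=\lceil n^{d/s}\rceil$, letting $s\to\infty$ sufficiently slowly. This gives
\[
g_n\in\cF(N/2,L,S_n,n),\qquad S_n=n^{o(1)},\qquad\|g_n-f_0\|_\infty\le1/n.
\]
If $f_0$ is a fixed network, take $g_n=f_0$. We use $g=g_n$ throughout. Note that $\mathfrak l$ and $C^L$ are $n^{o(1)}$, and that $\tau=n^{o(1)}$ in case (I).

\textbf{Upper bounds.} Theorem \ref{oracle} covers (I) for $\gamma<d/(d+3)$ and (II) for $\gamma<1$. In the rest of (I), combine Lemma \ref{bayes}(a), the bound $\cZ\le1$, and Proposition \ref{lower}(ii) with $\alpha=1$ and $D=n^{d/(d+3)}$. In the rest of (II), truncation gives $\cR_n\le C$.

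Lemma \ref{bayes}(d) gives the lower bound whenever the claimed rate is $n^{-1+o(1)}$. Three cases remain. In the first two, $\epsilon>0$ is small and fixed, and tends to zero at the end.

\textbf{Case (I), $d\ge2$ and $\frac13<\gamma\le\frac d{d+3}$.} Here $0<\psi\le\gamma$ and $1+3\psi-3\gamma=\psi(d+3)/d$. Take
\[
\alpha=n^{\psi-\gamma-\epsilon},\qquad D=(n\alpha^3)^{\frac d{d+3}}=n^{\psi-\frac{3d}{d+3}\epsilon}.
\]
Then $n\alpha^3D^{-3/d}=D$. Since $3d/(d+3)>1$, the quantity $N\alpha=n^{\psi-\epsilon+o(1)}$ exceeds $D$ by a power of $n$. By Proposition \ref{lower}(ii) and Lemma \ref{bayes}(c), with probability tending to one,
\[
I_n\ge2^{-N}\exp(n^{\psi-\epsilon-o(1)}).
\]
Now take $m=\lceil n^{1+4\epsilon}\rceil$ and $\bar r^2=n^{\psi-1-6\epsilon}$. Proposition \ref{upper}(i) applies, and $J(m)\le n^{\psi-2\epsilon+o(1)}$ because $d/(2d-3)>1/2$. By Lemma \ref{bayes}(b),
\[
\Pi(\cL\le\bar r^2)\le2^{-N}\exp(n^{\psi-2\epsilon+o(1)}).
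\]
Lemma \ref{bayes}(c) yields $\cR_n\ge(1-o(1))n^{\psi-1-6\epsilon}$.

\textbf{Case (I), $\gamma>\psi=\frac d{d+3}$.} The choice $\alpha=1$, $D=n^\psi$ gives $I_n\ge\exp(-n^{\psi+o(1)})$ with probability tending to one. Take $m=\lceil n^{1+\epsilon}\rceil$, where $(1+\epsilon)\psi<\gamma$, and $\bar r^2=n^{\psi-1-\epsilon}$. Proposition \ref{upper}(ii) and Lemma \ref{bayes}(b) give $\Pi(\cL\le\bar r^2)\le\exp(-n^{(1+\epsilon)\psi-o(1)})$. Hence $\cR_n\ge(1-o(1))\bar r^2$.

\textbf{Case (II), $\gamma>1$.} Take $m=N$. By \eqref{unscaled}, Proposition \ref{upper}(ii) and Lemma \ref{bayes}(b), $\Pi(\cL\le\bar r^2)\le e^{-cN}$ for a small constant $\bar r$.

With prior probability at least $1/2$, all parameters are bounded by $CLN^2$, and then $\|f_\theta\|_\infty\le n^{CL}$, where $C$ now also depends on $\gamma$. The vector $(f_\theta(X_i))_{i\le n}$ is linear in the output parameters. Cover $[-n^{CL},n^{CL}]^n$ by translates of $[-1,1]^n$. Lemma \ref{anderson} below then shows that $\max_i|f_\theta(X_i)|\le2$ with prior probability at least $n^{-CLn}$. On that event, $\log w_n\ge-\sum_i(|Y_i|+2)^2/(2\bar\eta^2)$. Thus $I_n\ge\exp(-n^{1+o(1)})$ with probability tending to one, and Lemma \ref{bayes}(c) gives $\cR_n\ge c$.
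\end{proof}

\subsection{Three Basic Lemmas}\label{basic}

\begin{proof}[Proof of Lemma \ref{bayes}]
We have $\E w_n=e^{-n\Lambda}\le1$ and
\[
\cL\le\|\mathcal T\circ f_\theta-f_0\|_{L^2(\mu)}^2\le(2M+1)^2\cL .
\]
Since $1-e^{-at^2}\asymp\min\{t^2,1\}$, we also have $\Lambda\ge c\cL$, and $\Lambda\le C\cL$ whenever $\cL\le c$. The last inequality gives (b).

By Jensen's inequality, $\log I_n\ge\log\Pi(\cB(r))+W$, where $W$ is the average of $\log w_n$ under $\Pi(\cdot\mid\cB(r))$. Direct calculation gives $\E W\ge-Cnr^2$ and $\E|W|\le C(nr^2+\sqrt n\,r)$. For $m=\lfloor n/2\rfloor$, two more applications of Jensen's inequality yield
\[
(n-m)\,\E\int\Lambda\,d\Pi_n\le\E\log\int e^{(n-m)\Lambda}w_n\,d\Pi-\E\log I_n\le\log\frac{\cZ(m)}{\Pi(\cB(r))}+Cnr^2 .
\]
This proves (a). The first assertion of (c) is Markov's inequality for $|W|$. The second follows from
\[
\E\big[\Pi_n(\cL\le\bar r_n^2)\mathbf 1\{I_n\ge\iota_n\}\big]\le\Pi(\cL\le\bar r_n^2)/\iota_n .
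\]

For (d), condition on the data and on all parameters except $b_L$. The posterior density of $b_L$ is proportional to a Gaussian density of variance $\bar\eta^2/n$ times the Student density, whose logarithm is Lipschitz. It is therefore at most $C\sqrt n$. For $r<1/2$, the triangle inequality shows that $\{b_L:\cL\le r^2\}$ has diameter at most $2r$. Hence $\Pi_n(\cL\le c/n)\le1/2$.
\end{proof}

\begin{lemma}\label{anderson}
Let $v$ have independent coordinates with symmetric unimodal densities, and let $F$ be a random linear map independent of $v$. Let $K$ be a closed symmetric convex set. If $Fv$ lies in a union of $\mathcal M$ fixed translates of $K$ with probability at least $1/2$, then $\PP(Fv\in2K)\ge1/(2\mathcal M)$.
\end{lemma}
\begin{proof}
The law of $v$ is a mixture of uniform laws on centered boxes. Condition on the box and on $F$. The preimage of any translate of $K$ lies in a translate of the symmetric convex set $F^{-1}(2K)$. By Anderson's inequality \cite{anderson}, its probability is at most that of $F^{-1}(2K)$. Average, and sum over the translates.
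\end{proof}

\begin{lemma}[{\cite[Theorem 3.1]{nagler}}]\label{approx}
For every $s>0$ there is $A=A(s,d)$ with the following property. For $f_0\in C^s([-1,1]^d)$ and integers $K\ge2$ and $L>A$, some $g\in\cF(AK,L,C(K^2+L),C)$ satisfies $\|g-f_0\|_\infty\le CK^{-2s/d}$.
\end{lemma}

This is the constant-depth case of the cited theorem, after rescaling and after padding the depth by means of $t=\sigma(t)-\sigma(-t)$.

\subsection{The First Hidden Layer}\label{first}

Let $P$ be the prior law of a first-layer neuron $x\mapsto\sigma(w\cdot x+b)$. Its hyperplane meets the open cube exactly when $|b|<\|w\|_1$. We claim that this has probability strictly greater than $1/2$.

Let $k=\lceil\sqrt{d/2}\rceil\le(d+1)/2$. The inequality holds whenever $|b|$ is not among the $k$ largest moduli of the $d+1$ underlying Student variables, an event of probability $1-k/(d+1)\ge1/2$. It also holds on an open set where $|b|$ is the largest but all moduli are nearly equal. This proves the claim. We can therefore fix $\beta>0$ such that
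\[
\cK:=\{(w,b):\beta\le|w|\le1/\beta,\ |b|\le(1-\beta)\|w\|_1\}\quad\text{satisfies}\quad P(\cK)\ge\tfrac12+3\beta .
\]

Write $w\cdot x+b=|w|\,l_\omega(x)$, where $\omega=(\vartheta,t)\in S^{d-1}\times\R$ and $l_\omega(x)=\vartheta\cdot x-t$. We use the distance $\min_\pm|\omega\pm\omega'|$ between hyperplanes. On $\cK$ the law of $\omega$ has a bounded density, so a ball of radius $\delta$ has mass at most $C\delta^d$. For an integer $D\ge1$, set
\[
\delta:=c_0D^{-1/d},
\]
with $c_0$ so small that any $D$ such balls have total mass at most $\beta$.

The next lemma rests on the almost orthogonality of oscillating ridge functions, which is familiar from ridgelet analysis \cite{candes}.

\begin{lemma}\label{geometry}
Let $\omega_1,\dots,\omega_D$ be $\delta$-separated and come from $\cK$, and let $r(x)=(\sigma(l_{\omega_j}(x)))_{j\in[D]}$. There is a constant $c_1>0$ such that every orthogonal projection $Q$ of rank at least $D/2$ satisfies
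\[
\mu\{x:|Qr(x)|^2\ge c_1D\delta^3\}\ge c_1 .
\]
\end{lemma}
\begin{proof}
Write $l_j=l_{\omega_j}$, and let $h=c'\delta$ for a small constant $c'$. Fix a smooth radial probability density $\phi$ supported in the unit ball, with one-dimensional marginal $\phi_1$. Let $\Theta$ be obtained by applying the Laplacian $d+1$ times to $\phi$. Two integrations by parts give
\[
v_j(x):=\int\Theta(y)\,r_j(x+hy)\,dy=h\,\phi_1^{(2d)}(l_j(x)/h).
\]
Take a smooth cutoff $0\le\chi\le1$ that equals one on $(1-\beta/2)[-1,1]^d$ and is supported in $(1-\beta/4)[-1,1]^d$. Put $G_{jk}=\int\chi v_jv_k\,dx$. Each hyperplane meets $(1-\beta)[-1,1]^d$, so $G_{jj}\ge ch^3$.

Suppose $j\ne k$ and $G_{jk}\ne0$. Then $|l_j|,|l_k|\le h$ at some point of the cube. Hence the distance $\delta_{jk}$ between the two hyperplanes is at most $Cs+2h$, where $s$ is the sine of their angle. Since $h\le\delta/4$, we get $s\ge c\delta_{jk}$. For $d=1$ this is impossible, so $G$ is diagonal. For $d\ge2$, choose a unit vector $e$ with $e\cdot\vartheta_k=0$ and $e\cdot\vartheta_j=s$. The function $v_k$ is constant along $e$. Integrating by parts $2d$ times in this direction gives
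\[
|G_{jk}|=\Big(\frac hs\Big)^{2d}\Big|\int(\partial_e^{2d}\chi)\,h\phi_1(l_j/h)\,v_k\,dx\Big|\le Ch^3\Big(\frac h{\delta_{jk}}\Big)^{2d}.
\]
At most $C2^{id}$ indices $k$ have $\delta_{jk}\le2^i\delta$. Therefore $\sum_{k\ne j}|G_{jk}|\le Ch^3(c')^{2d}$. Fixing $c'$ small enough makes $G\succeq ch^3I$, and so
\[
\int\chi|Qv|^2dx=\operatorname{tr}(QG)\ge cD\delta^3 .
\]

Since $\Theta$ is even with integral zero, $v(x)=\frac12\int\Theta(y)\,r^y(x)\,dy$, where
\[
r^y(x):=r(x+hy)-2r(x)+r(x-hy).
\]
By Minkowski's inequality, $\int\chi|Qr^y|^2dx\ge cD\delta^3$ for some $|y|\le1$. The $j$th entry of $r^y(x)$ is bounded by $h$, and it vanishes unless $|l_j(x)|\le h$. By separation, the latter holds for at most $C\delta^{1-d}$ indices. Thus $|r^y(x)|^2\le C\delta^{3-d}\le CD\delta^3$ throughout the cube.

It follows that $|Qr^y|^2\ge cD\delta^3$ on a subset of the support of $\chi$ of measure at least $c$. For each $x$ in this subset, $|Qr|\ge|Qr^y(x)|/4$ at one of the points $x$ and $x\pm hy$, all of which lie in the cube. The lower bound on the density of $\mu$ completes the proof.
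\end{proof}

From now on, let $X_1,\dots,X_m\sim\mu$ and $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,1)$ be independent of each other and of $\theta\sim\Pi$. Define
\[
\langle f\rangle:=\sqrt{2a}\sum_{i=1}^m\zeta_if(X_i),\qquad u_\ell:=(\langle g_{\ell,j}\rangle)_{j\in[N]}\in\R^N .
\]

\begin{lemma}\label{firstlayer}
For integers $1\le D\le\min\{N,cm\}$,
\[
\PP\big(|u_1|^2<cNmD^{-3/d}\big)\le2^{1-D}.
\]
\end{lemma}
\begin{proof}
Put $U(\omega)=\sum_i\zeta_i\sigma(l_\omega(X_i))$ and $s^2=c_1^2m\delta^3/(4Ke^{2K})$, where $K$ is a large constant. We may assume that $4KD\le c_1m$.

\textbf{Step 1.} Fix a tuple as in Lemma \ref{geometry}, and let $M_i=I+s^{-2}\sum_{k\le i}r(X_k)r(X_k)^\top$. If $\log\det M_{i-1}\le KD$, then at least $D/2$ eigenvalues of $M_{i-1}$ are at most $e^{2K}$. Apply Lemma \ref{geometry} to their spectral projection. With conditional probability at least $c_1$,
\[
\log\frac{\det M_i}{\det M_{i-1}}=\log\big(1+s^{-2}r(X_i)^\top M_{i-1}^{-1}r(X_i)\big)\ge\log\Big(1+\frac{4KD}{c_1m}\Big)\ge\frac{2KD}{c_1m}.
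\]
On the event $\log\det M_m\le KD$, such an increment occurs at most $c_1m/2$ times. By Chernoff's bound, this event has probability at most $e^{-c_1m/8}\le e^{-KD/2}$. Consequently,
\[
\E\exp\Big(-\frac1{2s^2}\sum_jU(\omega_j)^2\Big)=\E(\det M_m)^{-1/2}\le2e^{-KD/2}.
\]
For $K$ large enough, Markov's inequality gives
\begin{equation}\label{tuple}
\PP\big(\max_j|U(\omega_j)|\le s\big)\le(\beta/2)^D.
\end{equation}

\textbf{Step 2.} Let $\cK_0$ be the random subset of $\cK$ on which $|U(\omega)|\le s$. Suppose $P(\cK_0)\ge2\beta$. Choosing points one at a time shows that the $\delta$-separated tuples in $\cK_0^D$ have $P^{\otimes D}$-measure at least $\beta^D$. By \eqref{tuple} and Fubini's theorem,
\[
\PP\big(P(\cK_0)\ge2\beta\big)\le2^{-D}.
\]

\textbf{Step 3.} Condition on $(X_i,\zeta_i)_{i\le m}$ with $P(\cK_0)<2\beta$. Each neuron independently lies in $\cK\setminus\cK_0$ with probability at least $\frac12+\beta$, in which case $|u_{1,j}|\ge\sqrt{2a}\,\beta s$. By Chernoff's bound, the probability that fewer than $\beta'N$ neurons do so is at most
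\[
(2/\beta)^{\beta'N}\big(\tfrac12-\beta+\tfrac\beta2\big)^N .
\]
This is at most $2^{-N}\le2^{-D}$ for a small constant $\beta'>0$. Outside the two exceptional events, $|u_1|^2\ge cNs^2$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}\label{proofupper}

As in Esseen's method \cite{esseen}, we bound $\cZ(m)$ by a characteristic function. A sign symmetry of the neurons then reduces the network to a scalar recursion. Put
\[
T_\ell:=\lambda|u_\ell|,\qquad H(y):=\Big(\frac12+\frac1{2\sqrt{1+y^2}}\Big)^N .
\]
Let $\E_\ell$ denote expectation given $(X_i,\zeta_i)_{i\le m}$ and the first $\ell$ hidden layers.

\begin{lemma}\label{symmetry}
For $2\le\ell\le L$ and $t\ge0$,
\begin{equation}\label{laplace}
\E_{\ell-1}e^{-t^2T_\ell^2/2}\le H(t\lambda T_{\ell-1}/2).
\end{equation}
Moreover, $\cZ(m)\le\E H(\lambda T_{L-1}/2)$.
\end{lemma}
\begin{proof}
For $b\ge0$, the function $y\mapsto\sqrt{y/(y+b)}$ is concave. Since $\E V^{-1}=1$,
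\begin{equation}\label{student}
\E(1+bV)^{-1/2}\le(1+b)^{-1/2}.
\end{equation}
The functions $z_{\ell,j}$, $j\in[N]$, are conditionally independent and symmetric. Let $z$ be one of them. Since $\sigma(z)-\sigma(-z)=z$, at least one of $\langle\sigma(z)\rangle$ and $\langle\sigma(-z)\rangle$ has modulus at least $|\langle z\rangle|/2$. Hence
\[
\E_{\ell-1}e^{-t^2u_{\ell,j}^2/2}\le\tfrac12+\tfrac12\E_{\ell-1}e^{-t^2\langle z\rangle^2/8}.
\]
Given also the scale variables, $\langle z\rangle$ is centered Gaussian with variance at least $\lambda^2\sum_kV_ku_{\ell-1,k}^2$. This variance is $T_{\ell-1}^2$ times a convex combination of the $V_k$. Convexity of $y\mapsto(1+y)^{-1/2}$ and \eqref{student} therefore give
\begin{equation}\label{neuron}
\E_{\ell-1}e^{-t^2u_{\ell,j}^2/2}\le\tfrac12+\tfrac12(1+t^2T_{\ell-1}^2/4)^{-1/2}.
\end{equation}
Replacing $t$ by $t\lambda$ and multiplying over $j$ proves \eqref{laplace}.

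Integration over the $\zeta_i$ shows that $\cZ(m)=\E e^{\mathrm i\langle f_\theta\rangle-\mathrm i\langle f_0\rangle}$. Integrating instead over the output layer first, and taking moduli, we obtain
\[
\cZ(m)\le\E\prod_{j=1}^Ne^{-V_j\lambda^2u_{L,j}^2/2},
\]
where the $V_j$ are the scale variables of the output weights. Apply \eqref{neuron} with $t=\lambda\sqrt{V_j}$, and then \eqref{student}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $\Phi(y)=2^{-N}e^{N/\max\{y,8\}}$, $\Psi=H+\Phi\le2$ and $\kappa=\lambda\sqrt N/20$. The functions $H,\Phi,\Psi$ are nonincreasing. We have $H(y)\le e^{-Ny^2/200}$ for $y\le8$, and $H\le\Phi$ for $y\ge8$. Thus
\begin{equation}\label{split}
H(y)\le e^{-Ny^2/200}+\Phi(y).
\end{equation}
By \eqref{laplace} with $t=2/(\lambda T_{\ell-1})$ and Markov's inequality, the event $T_\ell<\kappa T_{\ell-1}$ has conditional probability at most $e^{N/200}H(1)\le e^{-N/8}$. (The event is empty if $T_{\ell-1}=0$.) Since $2^{-N}\le\Phi\le2^{-N}e^{N/8}$,
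\[
\E_{\ell-1}\Phi(tT_\ell)\le\Phi(t\kappa T_{\ell-1})+2^{-N}\le2\Phi(t\kappa T_{\ell-1}).
\]
Also, \eqref{laplace} gives $\E_{\ell-1}e^{-Nt^2T_\ell^2/200}\le H(t\kappa T_{\ell-1})$. With \eqref{split}, these bounds yield
\[
\E_{\ell-1}\Psi(tT_\ell)\le4\Psi(t\kappa T_{\ell-1}).
\]
Iterating down to the first layer and using $\tau=\kappa^L$, we obtain
\[
\cZ(m)\le4^L\,\E\Psi(Y),\qquad Y:=\kappa^{L-2}\lambda T_1/2=200\,\tau|u_1|/N .
\]
By Lemma \ref{firstlayer}, for $1\le D\le\min\{N,cm\}$,
\[
\PP(Y<y_D)\le2^{1-D},\qquad y_D:=c\,\tau\sqrt{m/N}\,D^{-\frac3{2d}}.
\]

(i) If $N\le cN_*(m)$ with $c$ small enough, then every $D\le N$ is admissible and $y_N\ge8$. Splitting the range of $Y$ at $y_1>\dots>y_N$ gives
\[
\E\Psi(Y)\le2^{-N}\Big(4+8\sum_{D=1}^N2^{-D}e^{N/y_D}\Big).
\]
For $d=1$, we have $N/y_D=(N/y_N)(D/N)^{3/2}\le D/8$. For $d\ge2$, Young's inequality gives
\[
\frac N{y_D}=C\Big(\frac{N^3}{m\tau^2}\Big)^{1/2}D^{\frac3{2d}}\le\frac D2+CJ(m).
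\]
In both cases the sum is at most $Ce^{CJ(m)}$.

(ii) Take $D=\lfloor c\min\{N,N_*(m)\}\rfloor$. The claim is trivial if $D=0$. Otherwise $Ny_D^2\ge cD$, and \eqref{split} gives
\[
\E\Psi(Y)\le2^{2-D}+e^{-Ny_D^2/200}+2\Phi(0)\le Ce^{-cD}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{lower}}\label{prooflower}

Under a Student prior, a very large parameter has only a logarithmic cost. We use this twice. A copy of $g$ is amplified until the other neurons cannot disturb it. In addition, one neuron with a still larger bias makes the sign of each unused neuron in the next layer independent of $x$.

\begin{proof}[Proof of Proposition \ref{lower}]
\textbf{Step 1: embedding $g$.} Delete from $g$, recursively, all neurons without a nonzero outgoing weight. Place the remaining neurons of layer $\ell$ at a set $U_\ell\subset[N]\setminus\{1\}$, and put $G_\ell=[N]\setminus U_\ell$. Then $\sum_\ell|U_\ell|\le S$ and $|G_\ell|\ge N/2$. Stars denote the parameters and preactivations of $g$, padded with zeros. For $\ell<L$, we call neuron $1$ the \emph{anchor} of layer $\ell$.

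Let $R=C_1nLN^2\Gamma$ with $C_1$ large, and let $B=R^{3L+4}$. For $\ell\in[L]$, define
\[
\bar A_{\ell-1}=B^2A^*_{\ell-1},\qquad\bar b_{\ell-1}=B^{2\ell}b^*_{\ell-1}+\mathbf 1\{\ell<L\}B^{2\ell+1}e_1,
\]
where $e_1$ is the first coordinate vector. These parameters produce the preactivations $\bar z_\ell=B^{2\ell}z_\ell^*+\mathbf 1\{\ell<L\}B^{2\ell+1}e_1$. Let $\cE$ be the event that the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item Each hidden parameter with a nonzero barred value is within $1$ of that value. The incoming weights of the first anchor are bounded by $1/B$.
\item $|A_{L,u}-B^{-2L}A^*_{L,u}|\le B^{-2L-1}$ for $u\in U_L$.
\item All other parameters, except $b_L$, are bounded by $R$. Weights leaving an anchor have modulus at least $1/R$.
\end{enumerate}
Conditions (E1) and (E2) confine at most $S+L+d$ parameters to intervals of length at least $B^{-2L-1}$ inside $[-B^{2L+1},B^{2L+1}]$. Each such interval has prior probability at least $B^{-CL}\ge e^{-C\mathfrak l}$. By a union bound, (E3) has probability at least $1/2$. Hence
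\begin{equation}\label{event}
\Pi(\cE)\ge e^{-C(S+L)\mathfrak l}.
\end{equation}
Given $\cE$, the parameters are still independent, and those in (E3) are symmetric.

On $\cE$, uniformly over the cube,
\begin{equation}\label{induction}
\|z^*_\ell\|_\infty\le R^{3\ell},\qquad\|z_\ell-\bar z_\ell\|_\infty\le R^{3\ell}B^{2\ell-1}.
\end{equation}
The first bound, and the second for $\ell=1$, are immediate. If the second holds at $\ell$, then $\|g_\ell\|_\infty\le2B^{2\ell+1}$, and so
\[
\|z_{\ell+1}-\bar z_{\ell+1}\|_\infty\le N\Gamma B^2\cdot R^{3\ell}B^{2\ell-1}+NR\cdot2B^{2\ell+1}+R\le R^{3\ell+3}B^{2\ell+1}.
\]
This proves \eqref{induction}. Together with (E2), it gives
\begin{equation}\label{signal}
\Big\|\sum_{u\in U_L}A_{L,u}g_{L,u}+b_L^*-g\Big\|_\infty\le3R^{3L+2}/B\le1/R .
\end{equation}

By \eqref{induction}, the anchor of layer $\ell$ is at least $B^{2\ell+1}/2$, while all other activations in that layer are at most $2R^{3\ell}B^{2\ell}$. Let $i\in G_{\ell+1}$ not be an anchor. The anchor contributes at least $B^{2\ell+1}/(2R)$ in modulus to $z_{\ell+1,i}$. The other terms contribute at most $3R^{3\ell+2}B^{2\ell}$, which is smaller. Therefore
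\begin{equation}\label{linear}
g_{\ell+1,i}=\chi_{\ell+1,i}\,z_{\ell+1,i}\quad\text{on the cube},\qquad\chi_{\ell+1,i}:=\mathbf 1\{A_{\ell,i1}>0\}.
\end{equation}
For anchors the same identity holds with $\chi:=1$.

\textbf{Step 2: proof of (i).} Given $\cE$, all $\chi_{L,i}$ with $i\in G_L$ vanish with probability $2^{-|G_L|}\ge2^{-N}$. Independently, $|b_L-b_L^*|\le1/R$ with probability at least $e^{-C\mathfrak l}$. On these events, \eqref{signal} gives $\|f_\theta-g\|_\infty\le2/R$. With \eqref{event}, this proves (i).

\textbf{Step 3: the contribution of the unused neurons.} Now let $\lambda=\sqrt{2/N}$. If $\alpha<1$, we also condition on the event that
\[
\chi_{L,i}=0\quad\text{or}\quad|A_{L,i}|\le\alpha\lambda\qquad\text{for every }i\in G_L .
\]
Given $\cE$, its probability is at least $(\frac12+c\alpha)^{|G_L|}\ge p_\alpha$. If $\alpha=1$, we impose no further condition. In both cases, under the conditional law,
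\begin{equation}\label{last}
\sum_{i\in G_L}\E(\chi_{L,i}A_{L,i})^2\le C\alpha^3 .
\end{equation}
Define coefficients backwards by
\[
q_{L,i}=A_{L,i}\quad(i\in G_L),\qquad q_{\ell,j}=\sum_{i\in G_{\ell+1}}\chi_{\ell+1,i}\,q_{\ell+1,i}A_{\ell,ij}\quad(1\le\ell<L,\ j\in[N]).
\]
They are bounded by $R^{2L}$. Repeated substitution of \eqref{linear} gives
\begin{equation}\label{unroll}
\sum_{i\in G_L}A_{L,i}g_{L,i}=q_0+\varepsilon_0+\sum_{\ell<L}\sum_{u\in U_\ell}q_{\ell,u}g_{\ell,u}+F,\qquad F:=\sum_{j\in G_1\setminus\{1\}}q_{1,j}g_{1,j}.
\end{equation}
Here the constant $q_0$ collects the bias terms and satisfies $|q_0|\le B^{2L}$. The function $\varepsilon_0$ comes from the incoming weights of the first anchor and satisfies $|\varepsilon_0|\le1/R$.

Consider a neuron in $G_\ell$ that is not an anchor. Reversing the signs of its outgoing weights preserves the conditional law. It changes the sign of its own coefficient $q$, and it leaves the other coefficients of that layer and all the $\chi$'s unchanged. Each layer has at most one anchor, so the summands defining any $q_{\ell,j}$ are orthogonal. For the same reason, the $q_{1,j}$ occurring in $F$ are orthogonal. Moreover, $|A_{\ell,ij}|$ is independent of $\chi_{\ell+1,i}q_{\ell+1,i}$ and has second moment at most $C/N$. Hence \eqref{last} implies
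\[
\sum_{j\in G_1}\E q_{1,j}^2\le C^L\alpha^3 .
\]

Divide the cube into $\lceil D^{1/d}\rceil^d$ cells of side $h$. Let $\mathcal V$ be the space of functions that are affine on each cell, so that $\dim\mathcal V\le CD$. On a cell with center $x_0$, the function $\sigma(w\cdot x+b)$ is affine unless $|w\cdot x_0+b|\le Ch|w|$. Given $w$, this exception has probability at most $Ch|w|$, and the function is then bounded by $Ch|w|$ on the cell. Since $\nu>3$, each $g_{1,j}$ in $F$ satisfies $\E\operatorname{dist}(g_{1,j},\mathcal V)^2\le Ch^3$, with distances taken in $L^2(\mu)$. These neurons are independent of the coefficients, so
\begin{equation}\label{rough}
\E\operatorname{dist}(F,\mathcal V)^2\le C^L\alpha^3D^{-3/d}.
\end{equation}

\textbf{Step 4: proof of (ii).} Put $\epsilon=C^L\alpha^{3/2}D^{-3/(2d)}+1/R$. By \eqref{rough}, $\operatorname{dist}(F,\mathcal V)\le\epsilon$ with probability at least $1/2$. Also $\|F\|_\infty\le B$. On this event, the vector
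\[
W:=\big(F,(q_{\ell,u})_{\ell<L,\,u\in U_\ell}\big)
\]
lies in one of $e^{C(D+S)\mathfrak l}$ fixed translates of the symmetric convex set
\[
K:=\big\{\|F\|_{L^2(\mu)}\le2\epsilon,\ \max|q_{\ell,u}|\le B^{-2L-1}\big\}.
\]
Let $v$ consist of the weights from $U_\ell$ to $G_{\ell+1}$ for $\ell<L$, together with the weights from $G_1\setminus\{1\}$ to $G_2$. Its coordinates are independent truncated Student variables, independent of all other parameters. Given those other parameters, $W$ is linear in $v$. Lemma \ref{anderson} therefore gives
\[
\PP(W\in2K)\ge e^{-C(D+S)\mathfrak l}.
\]

If $W\in2K$, then $\|F\|_{L^2(\mu)}\le4\epsilon$, and by \eqref{induction} the double sum in \eqref{unroll} is bounded by $1/R$. Finally, given all other parameters, $|b_L+q_0-b_L^*|\le1/R$ with probability at least $e^{-C\mathfrak l}$. On these events, \eqref{signal} and \eqref{unroll} give $\|f_\theta-g\|_{L^2(\mu)}\le4\epsilon+4/R$. Multiplying the probabilities proves (ii).
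\end{proof}

\section{Adaptive Nonparametric Regression}\label{regression}

Theorem \ref{oracle} turns approximation bounds with controlled parameters into regression rates, without any tuning of the width.

\begin{theorem}\label{adaptive}
Let $\lambda=1$ and $L=\lceil(\log n)(\log\log n)^2\rceil$, and let $n$ be sufficiently large.
\begin{enumerate}[label=(\Roman*)]
\item If $f_0\in\mathcal A(\boldsymbol\rho,M)$ and $(\log n)^{d+2}\le N\le cn$, then $\cR_n\le C(\log n)^{d+6}/n$.
\item If $f_0\in C^s([-1,1]^d)$ with $s>0$ and $\sqrt n\le N\le cn$, then $\cR_n\le Cn^{-\frac{2s}{2s+d}}(\log n)^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
(I) By the Legendre estimates in \cite[Section 2.2]{lsw}, $f_0$ is uniformly within $1/n$ of a polynomial of degree $k\le C\log n$ whose monomial coefficients have absolute sum at most $C4^k\le n^C$.

In the identity $xy=|\frac{x+y}2|^2-|\frac{x-y}2|^2$, replace the square by the interpolant of \cite{yarotsky}, which takes values in $[0,1]$. This gives a network mapping $[-1,1]^2$ to $[-1,1]$, of constant width, depth $O(T)$ and bounded parameters, that multiplies with error at most $4^{-T}$. A binary tree of such networks computes a monomial with error at most $k4^{-T}$.

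With $T=\lceil C\log n\rceil$ and identity layers added as needed, we obtain $\|g-f_0\|_\infty\le2/n$ for some
\[
g\in\cF\big(C(\log n)^{d+1},\,L,\,C(\log n)^{d+2}\log\log n,\,n^C\big).
\]
The claim follows from Theorem \ref{oracle}.

(II) Apply Theorem \ref{oracle} and Lemma \ref{approx} with $K=\lceil n^{d/(4s+2d)}\rceil$.
\end{proof}

The minimax risks are of order $(\log n)^d/n$ for analytic functions \cite[Theorem 4]{lsw} and $n^{-2s/(2s+d)}$ for H\"older functions. Thus any single width between $\sqrt n$ and $cn$ is nearly minimax on all these classes at once. By comparison, the bounds of order $(\log n)^{O(1)}/n$ in \cite[Theorem 3]{lsw} require polylogarithmic width. By Jensen's inequality, all our upper bounds also hold for the posterior mean of $\mathcal T\circ f_\theta$.

\section{Conclusions}\label{conclusions}

We have determined how the risk of a deep Bayesian ReLU network on analytic targets depends on its width. Under the usual scaling, width is free up to the exponent $1/3$ when $d\ge2$, and up to $1/4$ when $d=1$. Without scaling, it is free up to the exponent $1$. Redundant neurons do reduce the prior mass near the target, but they do so by a factor that cancels from the posterior.

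Several questions remain open. First, the lower bound on the prior mass needs heavy tails, so our results do not cover Gaussian weights. Second, we require $\bar\eta>\eta$, and the untempered posterior would need an additional argument. Third, our lower bounds concern posterior draws, and the posterior mean might perform better at large widths. Finally, the results are statistical, and we do not know whether these posteriors can be sampled in polynomial time.

\end{document}
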